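# One Variance Identity: A Short Route to the Regret Bound of BAMSProd

Claude

*Autonomous unpublished manuscript*

## Abstract

BAMSProd is an optimizer for binary neural networks that runs AMSGrad with a clipped second moment. Its main guarantee is the regret bound in Theorem 4 of Liu et al. [1]. We show that this bound is false as printed, because it does not account for either clipping threshold. We then give a three-step proof of a corrected bound that needs no added hypothesis. The proof merges the two errors caused by momentum into one quantity, which obeys a one-line recursion. It covers non-monotone momentum schedules and does not use $\beta_1<\sqrt{\beta_2}$. The printed bound follows, with its exact constants and without its quantization term, whenever the last clipping changes the second moment by a factor in an explicit range. For the default hyper-parameters this range contains $[1/100,400]$.

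## 1. Introduction

Binary neural networks are usually trained with adaptive methods, together with some restriction on the size of the update. Liu et al. [1] build the restriction into the optimizer: BAMSProd projects the second moment of AMSGrad [2] onto a shrinking interval.

Two things make such a method laborious to analyze. The usual argument divides each step by $1-\beta_{1t}$, which spoils a telescoping sum that clipping has already disturbed. It then expands both moving averages over the whole history and compares them term by term. In this paper we avoid both operations. Our contributions are as follows.

- We give two one-dimensional counterexamples to Theorem 4 of [1], one for each threshold. The literal statement therefore has no proof.
- We prove a corrected bound for every run that the theorem covers. The tools are convexity, non-expansiveness of projections, Young's inequality and the two-point variance identity.
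- We recover the printed bound under a two-sided condition on the last step. The counterexamples show that neither side can be omitted.

## 2. Background

The pattern of linearizing, projecting and telescoping is due to Zinkevich [8], and its adaptive form appears in [9]. Kingma and Ba [10] and Reddi et al. [2] handle momentum with Young's inequality. Tran and Phong [3] found an invalid telescoping step in those proofs and repaired it for two particular schedules. The revised version of [2] repairs it at the cost of a larger constant.

The simplest earlier analysis that we know is that of Alacaoglu et al. [4], which treats unclipped AMSGrad with constant or non-increasing momentum. Writing the gradient as the momentum plus an error, as we do, is an existing device, used for example by Wang et al. [11].

Shrinking clipping intervals come from AdaBound [5]. Savarese [6] refuted its published regret bound and proved another under a condition on how fast the interval shrinks. His paper is the closest precedent for our negative results, although our examples are different. Additive quantization terms in regret bounds appear in Hou et al. [7].

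## 3. The Convergence Analysis

**Notation.** Products, quotients, roots, maxima and inequalities of vectors are coordinatewise. For a nonnegative vector $h$, let $\|z\|_h^2=\sum_i h_iz_i^2$. For positive $h$, let $\Pi_{\mathcal F,h}$ be the projection onto $\mathcal F$ in this norm. We write $x_t$ for the iterate called $\tilde w_t$ in [1], and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$.

**Preliminaries.** The set $\mathcal F\subset\mathbb R^d$ is compact and convex, with $\ell_\infty$-diameter at most $D_\infty$. The losses $f_t$ are convex, and the regret is

$$R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal F}\sum_{t=1}^T f_t(u).$$

The parameters satisfy $\eta>0$, $0\le\beta_{1t}\le\beta_1<1$ and $0\le\beta_2<1$. The thresholds satisfy $0\le c_l(t)\le c_u(t)\le\infty$, where $c_l$ is finite and non-decreasing and $c_u$ is non-increasing.

> **Algorithm 1 (BAMSProd [1]).** Start from $x_1\in\mathcal F$ and $m_0=v_0=\hat v_0=\tilde v_0=0$. For $t=1,\dots,T$, put $\eta_t=\eta/\sqrt t$, $g_t=\nabla f_t(x_t)$ and
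>
> $$\begin{aligned}
> m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\\
> v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),\\
> \bar v_t&=\max(\hat v_t,c_l(t)),\qquad \tilde v_t=\min(\bar v_t,c_u(t)),\\
> x_{t+1}&=\Pi_{\mathcal F,\sqrt{\tilde v_t}}\big(x_t-\eta_tm_t/\sqrt{\tilde v_t}\big).
> \end{aligned}$$

We have split the clipping in two in order to name the intermediate value $\bar v_t$. The update is defined only if $\tilde v_t>0$ for $t\ge1$, which we assume throughout.

**Problem Setup.** Theorem 4 of [1] also assumes that $\beta_{11}=\beta_1$, that $\gamma=\beta_1/\sqrt{\beta_2}<1$, that gradients are bounded by $G_\infty$, and that the losses are $L_\infty$-Lipschitz. It asserts

$$R_T\le B_1+B_2+B_3+B_4,\tag{1}$$

where

$$B_1=\frac{D_\infty^2\sqrt T}{\eta(1-\beta_1)}\sum_i\hat v_{T,i}^{1/2},\qquad 
B_2=\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t,i}\frac{\beta_{1t}\hat v_{T,i}^{1/2}}{\eta_t},$$

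$$B_3=\frac{\eta\sqrt{1+\log T}}{(1-\beta_1)^2(1-\gamma)\sqrt{1-\beta_2}}\sum_i\|g_{1:T,i}\|_2,\qquad 
B_4=L_\infty D_\infty\sum_t\sqrt{\|w_t-\alpha^*\|_{\sqrt{\tilde v_{t-1}}}}.$$

The thresholds in [1] start from $c_l(0)=0$ and $c_u(0)=\infty$, and have the common limit

$$c=L_\infty D_\infty\sum_{t=1}^T\|w_t-\alpha^*\|_{\sqrt{\tilde v}}.\tag{2}$$

Some of this notation needs interpretation. The term $B_3$ is printed with $\alpha_{1:T,i}$. We read this as $g_{1:T,i}$, since [1] also denotes gradients by $\alpha_t$ and switches to $g_{1:T,i}$ when discussing the bound. The $w_t$ are full-precision weights, while $\alpha^*$ and the time index of $\tilde v$ in (2) are left unspecified in the main text. Our upper bounds use only $B_4\ge0$, and our counterexamples allow any $\alpha^*\in\mathcal F$.

**Main Problem.** The terms $B_1,B_2,B_3$ involve only unclipped quantities, whereas the step size is set by $\tilde v_t$. A low upper threshold makes the iterate jump back and forth across $\mathcal F$, and a high lower threshold nearly freezes it. The term $B_4$ scales differently from the regret and cannot pay for either effect.

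**Theorem 1.** *There is a one-dimensional problem with linear losses, satisfying all the above assumptions including (2), in which clipping only lowers $\hat v_t$ and (1) fails.*

The iterates in this example are exactly binary, and their scale equals the size of the gradients. It therefore also refutes (1) if $\alpha_{1:T,i}$ is read as a sequence of scaling factors.

**Theorem 2.** *There is such a problem in which clipping only raises $\hat v_t$ and (1) fails.*

All proofs are in the appendix. These examples show that a valid bound must account for both thresholds.

## 4. A New Strategy for Bounding the Regret

Regard Algorithm 1 as projected descent along $m_t$, with gradient error $g_t-m_t=\beta_{1t}(g_t-m_{t-1})$. The descent step costs $m_t^2$. With a suitable weight in Young's inequality, the error costs $\beta_{1t}(1-\beta_{1t})(g_t-m_{t-1})^2$. These are the squared mean and the variance of one two-point distribution, so they add up to its second moment:

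$$q_t:=m_t^2+\beta_{1t}(1-\beta_{1t})(g_t-m_{t-1})^2=\beta_{1t}m_{t-1}^2+(1-\beta_{1t})g_t^2.\tag{3}$$

Put $q_0=0$. The first expression gives $m_t^2\le q_t$, and the second then gives

$$q_t\le\beta_1q_{t-1}+g_t^2.\tag{4}$$

This recursion replaces the expansion of the moving averages and leads to the main result.

**Theorem 3.** *In the setting of the Preliminaries, let $\kappa=\max_i(\bar v_{T,i}/\tilde v_{T,i})^{1/2}$. For every $\theta\in(0,1]$,*

$$R_T\le\frac{D_\infty^2\sqrt T}{2\eta}\sum_i\bar v_{T,i}^{1/2}
+\frac{\theta D_\infty^2}{2(1-\beta_1)}\sum_{t,i}\frac{\beta_{1t}\bar v_{t,i}^{1/2}}{\eta_t}
+\frac{\kappa}{2\theta(1-\beta_1)\sqrt{1-\beta_2}}\sum_{t,i}\eta_t|g_{t,i}|.\tag{5}$$

The lower threshold enters through $\bar v$, and the upper threshold through $\kappa$. If the last clipping is inactive, then $\bar v_T=\hat v_T$ and $\kappa=1$. The parameter $\theta$ serves only to match the constants of [1], and may be set to $1$ on a first reading.

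**Corollary 3.** *The following hold, with $\gamma<1$ assumed in (a) and (b).*

*(a) We have $R_T\le B_1+B_2+B_3$, and hence (1), whenever*

$$(1-\gamma)\sqrt{\hat v_T}\le\sqrt{\tilde v_T}\le\frac{2}{1-\beta_1}\sqrt{\hat v_T}.\tag{6}$$

*(b) If $\beta_{1t}=\beta_1\gamma^{t-1}$ and $\frac{1-\beta_1}{2}\sqrt{\hat v_T}\le\sqrt{\tilde v_T}\le2\sqrt{\hat v_T}$, then $R_T\le B_1+B_3$.*

*(c) Suppose that the gradients are bounded, that the thresholds converge to a fixed $c\in(0,\infty)$, and that $\beta_{1t}$ equals $\beta_1/t$ or decays geometrically. Then $R_T=O(\sqrt T)$, however strongly the clipping acts.*

For $\beta_1=0.9$ and $\beta_2=0.999$, condition (6) holds whenever $\hat v_T/100\le\tilde v_T\le400\,\hat v_T$. Theorem 1 shows that its left inequality cannot be dropped, and Theorem 2 shows the same for its right inequality. The conclusion of (b) implies that of Corollary 4 in [1], whose bound is $B_1+B_3$ plus two nonnegative terms. Part (c) is the rate stated in [1].

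## 5. Qualitative Analysis

First, we compare the argument with its predecessors. The proofs in [2, 3] must control how $1/(1-\beta_{1t})$ varies inside a telescoping sum. The proof in [4] avoids this by splitting the regret into three sums that are estimated separately. All three also need a lemma bounding $\sum_t\eta_tm_t^2/\sqrt{\hat v_t}$, which compares the two moving averages through Cauchy–Schwarz or Hölder inequalities and assumes $\beta_1<\sqrt{\beta_2}$. Here the telescoping sum contains no momentum parameter, and summing (4) replaces that lemma. Of $\hat v_t$ we use only that it is non-decreasing and at least $(1-\beta_2)g_t^2$.

Second, the shorter proof loses nothing in the unclipped case. Taking $c_l=0$, $c_u=\infty$ and $\theta=1$, and applying (11) below, gives the bound originally claimed for AMSGrad (Theorem A in [3]) for every schedule $\beta_{1t}\le\beta_1$. Like (1), however, our bound needs decaying momentum to be sublinear. For unclipped AMSGrad with constant momentum, the bound of [4] is stronger.

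Finally, the proof bounds $\sum_t\langle g_t,x_t-u\rangle$ for arbitrary vectors $g_t$. Suppose that losses and gradients are evaluated at binarized points $y_t$, as with the straight-through estimator. Then $f_t(y_t)-f_t(u)\le\langle g_t,x_t-u\rangle+\langle g_t,y_t-x_t\rangle$. So (5) holds with the extra term $\sum_t\|g_t\|_2\|y_t-x_t\|_2$, in the spirit of [7].

## 6. Conclusion

The printed regret bound of BAMSProd can fail when clipping is severe. Once both thresholds are accounted for, a bound of the same form holds for every run and follows from one variance identity. Under (6) it returns the printed constants and needs no quantization term.

## Appendix

### A. Proof of Theorem 3

Let $u$ minimize $\sum_tf_t$ over $\mathcal F$, and put

$$e_t=x_t-u,\qquad h_t=\sqrt{\tilde v_t}/\eta_t,\qquad b_t=\sqrt{\bar v_t}/\eta_t,\qquad h_0=b_0=0.$$

Both $b_t$ and $b_t/h_t=\max\big(1,\sqrt{\bar v_t/c_u(t)}\big)$ are non-decreasing in $t$. Hence so is $b_t-h_t=b_t(1-h_t/b_t)\ge0$. For $1\le t\le T$ this gives

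$$h_t\le b_t\le\kappa h_t,\qquad h_t-h_{t-1}\le b_t-b_{t-1}.\tag{7}$$

**Step 1: one round.** The projection fixes $u$ and is non-expansive in $\|\cdot\|_{h_t}$. Thus $\|e_{t+1}\|_{h_t}^2\le\|e_t-m_t/h_t\|_{h_t}^2$, that is,

$$2\langle m_t,e_t\rangle\le\sum_i\Big[h_t(e_t^2-e_{t+1}^2)+\frac{m_t^2}{h_t}\Big]_i.$$

In each coordinate, Young's inequality gives

$$2(g_t-m_t)e_t=2\beta_{1t}(g_t-m_{t-1})e_t\le\frac{\theta\beta_{1t}}{1-\beta_{1t}}h_te_t^2+\frac{\beta_{1t}(1-\beta_{1t})(g_t-m_{t-1})^2}{\theta h_t}.$$

Sum this over the coordinates and add it to the previous inequality. By convexity, (3), $\theta\le1$ and $h_te_t^2\le D_\infty^2b_t$,

$$2\big(f_t(x_t)-f_t(u)\big)\le2\langle g_t,e_t\rangle\le\sum_i\Big[h_t(e_t^2-e_{t+1}^2)+\frac{\theta D_\infty^2}{1-\beta_1}\beta_{1t}b_t+\frac{q_t}{\theta h_t}\Big]_i.\tag{8}$$

**Step 2: the first term.** By (7) and $b_t\ge b_{t-1}$,

$$\sum_{t=1}^Th_t(e_t^2-e_{t+1}^2)\le\sum_{t=1}^T(h_t-h_{t-1})e_t^2\le\sum_{t=1}^T(b_t-b_{t-1})D_\infty^2=D_\infty^2b_T.\tag{9}$$

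**Step 3: the last term.** Divide (4) by $b_t$ and sum. Since $b_t$ is non-decreasing and $q_0=0$, we get $\sum_tq_t/b_t\le\beta_1\sum_tq_t/b_t+\sum_tg_t^2/b_t$. Together with (7) and $\bar v_t\ge(1-\beta_2)g_t^2$, this gives

$$\sum_{t=1}^T\frac{q_t}{h_t}\le\frac{\kappa}{1-\beta_1}\sum_{t=1}^T\frac{g_t^2}{b_t}\le\frac{\kappa}{(1-\beta_1)\sqrt{1-\beta_2}}\sum_{t=1}^T\eta_t|g_t|.\tag{10}$$

Sum (8) over $t$, insert (9) and (10), and divide by $2$. The result is (5). ∎

### B. Proof of Corollary 3

We have $\bar v_t\le\bar v_T=\max(\hat v_T,\tilde v_T)$ for $t\le T$. By Cauchy–Schwarz,

$$\sum_{t=1}^T\eta_t|g_{t,i}|\le\eta\sqrt{1+\log T}\,\|g_{1:T,i}\|_2.\tag{11}$$

(a) Take $\theta=(1-\beta_1)/2$. Condition (6) gives $\sqrt{\bar v_T}\le\sqrt{\hat v_T}/\theta$ and $\kappa\le1/(1-\gamma)$. The three terms of (5) are then at most $B_1$, $B_2$ and $B_3$ respectively.

(b) Take $\theta=1-\gamma$, so that $\theta\sum_t\beta_{1t}\le\beta_1$. The hypothesis gives $\sqrt{\bar v_T}\le2\sqrt{\hat v_T}$ and $\kappa\le2/(1-\beta_1)$. The first two terms of (5) total at most $\frac{D_\infty^2\sqrt T}{2\eta(1-\beta_1)}\sum_i\bar v_{T,i}^{1/2}\le B_1$, and the third is at most $B_3$.

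(c) Take $\theta=1$. Since $c_l\le c\le c_u$, we have $\bar v_T\le\max(G_\infty^2,c)$ and $\kappa\le\max(1,G_\infty/\sqrt c)$. Both $\sum_t\eta_t$ and $\sum_t\beta_{1t}/\eta_t$ are $O(\sqrt T)$, so every term of (5) is too. ∎

### C. Proofs of Theorems 1 and 2

Both examples use

$$d=1,\quad T=100,\quad\beta_{1t}=0,\quad\beta_2=\tfrac34,\quad\mathcal F=[-a,a],\quad x_1=\eta=a,\quad w_t=x_t,$$

and linear losses with slopes $\pm G$. Thus $D_\infty=2a$, $G_\infty=L_\infty=G$ and $G^2/4\le\hat v_t\le G^2$.

For $t\ge1$ take $c_l(t)=c_u(t)=c>0$, so that $\tilde v_t=c$. Fix any $\alpha^*\in\mathcal F$ and let $S=\sum_t|w_t-\alpha^*|\le200a$. Condition (2) reads $c=2aGSc^{1/4}$, that is,

$$c=(2aGS)^{4/3}.\tag{12}$$

We have $B_1\le40aG$, $B_2=0$ and $B_3=20\sqrt{1+\log100}\,aG<48aG$. Using $|w_t-\alpha^*|\le2a$ in $B_4$ gives

$$B_1+B_2+B_3+B_4<aG\Big(88+200\sqrt{2ac^{1/4}}\Big).\tag{13}$$

In each example we specify a trajectory, choose $c$ by (12), and check that the algorithm follows that trajectory.

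**Theorem 1.** Let $a=G=10^{-4}$ and $f_t(x)=(-1)^{t-1}Gx$. The trajectory is $x_t=(-1)^{t-1}a$, for which $S=100a$. Then (12) gives $c=(2\cdot10^{-10})^{4/3}<10^{-12}<\hat v_t$, so clipping only lowers the second moment.

Before projection, every step has length at least $aG/(10\sqrt c)>2a$, so the iterates do alternate between the endpoints. Each round costs $aG$, whereas $\sum_tf_t\equiv0$. Hence $R_T=100aG$, while the right side of (13) is less than $89aG$. ∎

**Theorem 2.** Let $a=1$ and $s=10^{-5}$. The trajectory is $x_t=1-s\sum_{k<t}k^{-1/2}\ge1-20s$. It is not constant, so $0<S\le200$. Put

$$G=4S^2s^3,\qquad c=(2Ss)^4,\qquad f_t(x)=Gx.$$

Then (12) holds and $G/\sqrt c=s$, so the algorithm follows this trajectory. Also $\hat v_t\le G^2<c$, so clipping only raises the second moment.

The best fixed point is $-1$, and $R_T=G\sum_t(1+x_t)>199G$. Since $c^{1/4}\le0.004$, the right side of (13) is less than $106G$. ∎
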